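# Three Backlog-Bidding Clouds Suffice for Asymptotically Efficient Truthful VM Trading, and Two Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the cloud federation of Li, Wu, Li and Lau, each cloud values a virtual machine (VM) at its job backlog divided by a parameter $V$, and trades in a double auction in every time slot. Their welfare guarantee requires identical clouds whose number tends to infinity. We ask how many clouds are really needed. We consider divisible VMs of one type, unit jobs without hard deadlines, and inputs that are i.i.d. across slots. We design a stateless, prior-free auction that is truthful, individually rational and ex-post budget balanced in every slot. Under backlog bidding, its long-run welfare tends to the offline optimum as $V\to\infty$ in every fixed federation with at least three active clouds. When job-drop penalties are equal, a cloud is active as soon as it has a positive workload. The gap is $O(V^{-1/2})$, and it is $O(1/V)$ when all clouds are active and one auction parameter is a small enough constant. The same bounds limit what any coalition can gain by leaving. With only two clouds, no deterministic auction with these three economic properties guarantees a positive fraction of the gains from trade, even if it uses past bids. Such auctions that allocate by the ranking of current bids alone lose a constant amount of welfare on some instance of every federation size.

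## I. Introduction

A federation lets a cloud run jobs on another provider's servers when its own are busy or expensive. Li *et al.* [1] organize this exchange as a repeated double auction. They derive each cloud's valuation from Lyapunov optimization: a VM is worth the cloud's backlog divided by $V$, where a larger $V$ accepts more delay in return for lower cost.

Their auction excludes one seller in order to set a price. They justify the resulting loss by the Myerson–Satterthwaite theorem [2], and argue that it fades among a growing number of identical clouds. A federation, however, may have only a few members, and these trade because they differ.

The impossibility theorem treats valuations as given. Backlog valuations depend on earlier allocations, so an auction can influence which bid profiles it will face. This raises a question: *how many backlog-bidding clouds does a truthful, budget-balanced auction need in order to lose no welfare in the long run?* For the model of Sec. III, the answer is three. The contributions are as follows.

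*First*, we design a truthful, individually rational and ex-post budget-balanced auction that uses only the current bids, the capacities and $V$. It is inefficient on some bid profiles, but it steers the queues away from them. With at least three active clouds, their bids stay within $O(1/V)$ of the highest bid on average, for a fixed small value of the auction's parameter.

*Second*, we show that with three or more active clouds, welfare approaches the offline optimum as $V\to\infty$. Capacities, arrival laws and cost laws may all differ, and a positive workload may be arbitrarily small. The limiting profits lie in the core. If the market-clearing price is unique, each cloud also has vanishing regret against the bids its rivals actually submitted.

*Third*, we prove two limits for deterministic auctions with the same economic properties. With two clouds, no positive fraction of the gains from trade can be guaranteed. With any number of clouds, a stateless auction that allocates by rank can waste almost the entire capacity of one cloud. This also applies to the auction of [1].

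Truthfulness has the meaning used in [1]: it concerns the per-slot objective, with the other clouds' bids held fixed. We do not claim that backlog bidding is an equilibrium when a cloud anticipates its rivals' reactions. We also omit the virtual queues that enforce hard deadlines in [1].

Sec. II reviews related work, and Sec. III gives the model. Sec. IV recalls the bidding algorithm, Sec. V presents the auction, and Sec. VI defines the benchmark. Sec. VII states the results and Sec. VIII concludes. Proofs are in the appendices.

## II. Related Work

### A. Queue-Based Scheduling

The bidding rule and the trading model come from [1], which builds on the drift-plus-penalty method [3]. Zhao *et al.* [4] also combine inter-cloud auctions with queue-based scheduling.

Under max-weight scheduling, queue lengths are known to collapse to a low-dimensional set [5], [6]. We borrow the plan of first bounding the spread of the queues and then using that bound in a quadratic drift calculation. The usual proof of collapse relies on the max-weight property. Our auction lacks this property when one queue is far ahead, so a different argument is needed.

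### B. Resource Trading Mechanisms

Trade reduction [7] and its successors for multi-unit and two-sided traders [8]–[10] become efficient as the market grows. The asset market of Loertscher and Marx [9], in which a trader may end up buying or selling, is the closest static model. Another line of work recruits extra traders, under distributional assumptions, to match the optimum of the original market [11], [12]. Known priors and weaker incentive or participation constraints can permit efficiency with few traders [13], [14].

Our result keeps the set of traders fixed, uses no prior, and imposes all constraints in every slot. It relies instead on backlog bidding and on tolerance of delay. The design uses the familiar ideas of pricing a bilateral trade independently of the two traders' reports [15] and of threshold payments [16]. The two-cloud bound is a discrete, multi-slot form of the information-rent argument of [2].

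### C. Adaptive Bidders

Repeated double auctions [17] and price-adjustment processes [18] can approach efficient allocations or competitive prices when reports are assumed to be sincere. Those processes are not designed to be truthful. Welfare guarantees for pacing bidders [19], and the manipulation of such bidders [20], have been studied in one-sided auctions. We know of no earlier result on the least number of traders needed for the guarantee proved here.

## III. System Model and Auction Framework

### A. Federation of Clouds

**Service demands:** There are $F$ clouds and $N$ job classes. Class $k$ belongs to cloud $o(k)$, and a cloud may own any number of classes, including none. A job needs one VM for one slot. In slot $t$, class $k$ receives $r_k(t)\in[0,R]$ jobs, with mean $\lambda_k>0$. Dropping one costs $\xi_k>0$. Let $\bar\xi=\max_k\xi_k$.

**Server provisioning:** Cloud $i$ runs $n_i(t)\in[0,C_i]$ VMs at a bounded unit cost $c_i(t)\ge0$. Quantities are divisible. The vectors $(r(t),c(t))$ are i.i.d. over slots, with arbitrary dependence within a slot. We write $C=\sum_iC_i$ and $J=C+R$.

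**Job scheduling:** Queues start empty. If class $k$ is given $\mu_k(t)$ VMs and drops $D_k(t)$ jobs, then
$$Q_k(t+1)=\max\{Q_k(t)-\mu_k(t)-D_k(t),0\}+r_k(t).\tag{1}$$

### B. Inter-cloud VM Trading

Cloud $i$ reports a buy price and a sell price with $0\le b_i\le s_i$. The auction returns net purchases $y_i\ge-C_i$ with $\sum_iy_i=0$, and payments $\pi_i$. The cloud then has $n_i+y_i\ge0$ VMs for its own classes. With true values $(b_i,s_i)$, its utility from the auction is
$$u_i=b_iy_i^+-s_iy_i^--\pi_i,$$
where $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$.

All auctions considered are deterministic. An auction is:

- *truthful* if reporting true values maximizes $u_i$, whatever the others report;
- *individually rational* if a truthful report always gives $u_i\ge0$;
- *ex-post budget balanced* if $\sum_i\pi_i\ge0$ always;
- *stateless* if it ignores earlier slots;
- *prior-free* if it does not depend on the arrival laws, cost laws or penalties.

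### C. Individual Profit and Social Welfare

Revenue from customers is exogenous, as in [1]. Maximizing profit therefore means minimizing the cost
$$\Psi_i(t)=c_i(t)n_i(t)+\sum_{k:o(k)=i}\xi_kD_k(t)+\pi_i(t).$$
For a process $Z$, write $\langle Z\rangle=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E Z(t)$. A coalition $I$ of clouds has cost $\Psi_I=\langle\sum_{i\in I}\Psi_i\rangle$. Social welfare is the fixed total revenue minus the cost of the whole federation. Money kept by the auctioneer thus counts as a loss.

### D. Active Clouds

Mean supply and mean demand at price $x\ge 0$ are
$$S(x)=\sum_iC_i\Pr(c_i\le x),\qquad \Lambda(x)=\sum_{k:\xi_k>x}\lambda_k .$$
Class $k$ is *viable* if $\xi_k=\bar\xi$, or if $S(x)>\Lambda(x)$ for some $x<\xi_k$. A cloud is *active* if it owns a viable class.

Every cloud with a workload is active in two common situations. One is that all penalties are equal. The other is that supply at some price below the smallest penalty exceeds the total arrival rate.

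## IV. The Backlog Bidding Algorithm

Every cloud runs the algorithm of [1], specialized to this model, with a common $V\ge1$.

**Algorithm 1** (cloud $i$, slot $t$).

1. *Bid.* Report $b_i=\max_{k:o(k)=i}Q_k/V$ and $s_i=\max\{b_i,c_i\}$. A cloud with no class has $b_i=0$.
2. *Provision.* Run $n_i=C_i$ VMs if $b_i>c_i$. Otherwise run $n_i=y_i^-$ VMs.
3. *Schedule.* Give all $n_i+y_i$ VMs to one longest queue of the cloud.
4. *Drop.* Set $D_k=R$ if $Q_k>V\xi_k$, and $D_k=0$ otherwise.

The reports are true values for the per-slot objective, since
$$\sum_{k:o(k)=i}\frac{Q_k}{V}\mu_k-c_in_i-\pi_i=C_i(b_i-c_i)^++u_i.\tag{2}$$
By induction, $Q_k\le V\xi_k+R$ at all times. Each queue changes by at most $J$ per slot.

## V. Double Auction Mechanism

Let $F\ge3$. The auction has a parameter $\kappa\in(0,1)$. Set
$$\delta=2C/V,\qquad\Delta=\delta/\kappa .$$

**1. Winner Determination:** The *leader* $w$ is the cloud with the highest buy price, with ties broken by index. The capacity of each cloud $j\ne w$ forms a lot, with reference price
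$$h_j=\max_{i\notin\{w,j\}}b_i .$$
The lot is *contested* if $b_w<h_j+\Delta$, and *uncontested* otherwise.

**2. Pricing and Allocation:** Each lot is sold to the leader according to Table I. In all other cases the lot is not traded.

**Table I. Terms for lot $j$**

| Lot | Sell price | VMs traded | $j$ receives per VM | $w$ pays per VM |
|---|---|---|---|---|
| contested | $s_j\le h_j$ | $(1-\kappa)C_j$ | $h_j$ | $h_j$ |
| uncontested | $s_j\le h_j$ | $C_j$ | $h_j+\delta$ | $h_j+\delta$ |
| uncontested | $h_j<s_j\le h_j+\delta$ | $C_j$ | $h_j+\delta$ | $h_j+\Delta$ |

The premium $\delta$ lets two sellers with nearly equal bids both sell, each priced by the other. Holding back a fraction $\kappa$ of a contested lot finances the premium. In the second row, the leader in effect pays $h_j+\Delta$ for that fraction, and $\kappa\Delta=\delta$.

For example, take three clouds with 10 VMs each, $V=600$ and $\kappa=0.1$, so that $\delta=0.1$ and $\Delta=1$. Let $b_i=s_i$ equal $8$, $5.05$ and $5$. Clouds 2 and 3 sell everything, at $5.10$ and $5.15$ per VM. Cloud 1 pays $6$ and $5.15$ per VM for the two lots. The auction of [1] would exclude cloud 2.

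The effect on the queues is the point of the design. While one cloud is far ahead, the clouds with the shortest queues sell their capacity instead of serving their own jobs. Their bids rise until they compete with the leader. An excluded seller, by contrast, can serve its own jobs and keep its bid low.

## VI. The Offline Benchmark

Let $\Psi_I^*$ be the least long-run cost that coalition $I$ can achieve using only its own servers. It may know all future inputs, and its queues need only satisfy $\mathbb E Q_k(T)=o(T)$. Define
$$\phi_i(x)=\sum_{k:o(k)=i}\lambda_k\min\{x,\xi_k\}-C_i\,\mathbb E(x-c_i)^+ .$$
This is the cost of cloud $i$ when it can trade freely at the fixed price $x$.

Every feasible decision satisfies, for every $x\ge0$,
$$c_in_i+\sum_{k:o(k)=i}\xi_kD_k+xy_i\ \ge\sum_{k:o(k)=i}\min\{x,\xi_k\}(\mu_k+D_k)-C_i(x-c_i)^+ .\tag{3}$$
This follows from $\sum_{k:o(k)=i}\mu_k\le n_i+y_i$ and $(c_i-x)n_i\ge-C_i(x-c_i)^+$. By (1), the long-run mean of $\mu_k+D_k$ is at least $\lambda_k$. Trades within $I$ cancel, so
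$$\Psi_I^*\ge\max_{x\ge0}\sum_{i\in I}\phi_i(x).\tag{4}$$

The function $\phi=\sum_{i=1}^F\phi_i$ is concave, with right derivative $\Lambda-S$. Its maximizers in $[0,\bar\xi]$ are the *market-clearing prices*.

## VII. Performance Analysis

### A. Properties of the Double Auction Mechanism

**Theorem 1 (Economic Properties).** *For $F\ge3$, the auction of Sec. V is truthful, individually rational and ex-post budget balanced.*

Appendix A shows that each cloud faces a menu of prices that it cannot influence.

### B. Optimality with Three Active Clouds

Theorems 2–4 assume that all clouds run Algorithm 1 under the auction of Sec. V. Let $B$ be the set of viable classes. Write $M=\max_kQ_k$, and $m_U=\min_{k\in U}Q_k$ for a set $U$ of classes.

**Theorem 2 (Collapse of the Bids).** *Suppose at least three clouds are active. There are constants $\kappa_0>0$ and $\Gamma_0$, depending only on the instance, such that for all $\kappa\le\kappa_0$ and $V\ge1$,*
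$$\langle M-m_B\rangle\le\Gamma_0/\kappa .$$

The queues themselves may be of order $V$, but this bound does not depend on $V$. The proof is in Appendix B.

**Theorem 3 (Social Welfare and Coalitions).** *Suppose at least three clouds are active. There is a constant $\Gamma$, depending only on the instance, such that for all $\kappa\le\kappa_0$, $V\ge1$ and every coalition $I$,*
$$\Psi_I\le\Psi_I^*+\frac{\Gamma}{\kappa V}+\kappa\,\bar\xi\sum_{i\in I\text{ inactive}}C_i .$$

The proof is in Appendix C. Taking $I$ to be the whole federation gives the following welfare gaps as $V\to\infty$.

- The prior-free choice $\kappa=V^{-1/2}$ gives $O(V^{-1/2})$.
- If all clouds are active, the prior-free choice $\kappa=1/\log V$ gives $O(V^{-1}\log V)$.
- If all clouds are active, any fixed $\kappa\le\kappa_0$ gives $O(1/V)$. This is the order that [1] obtains for a centralized scheduler without incentive constraints.

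With equal penalties, $\kappa_0$ depends only on $C$, $R$, $N$ and $\min_k\lambda_k$. Taking smaller coalitions shows that no group gains more than the same amounts by leaving.

**Theorem 4 (Individual Profit).** *Suppose at least three clouds are active and the market-clearing price $p^*$ is unique. Let $\kappa\to0$ and $\kappa V\to\infty$. Then $\langle|m_B/V-p^*|\rangle\to0$ and $\langle\Psi_i\rangle\to\phi_i(p^*)$ for every $i$. Moreover, hold the other clouds' reports at their realized values. Then any bids and schedules of cloud $i$ with $\mathbb EQ_k(T)=o(T)$, even if chosen in hindsight, have long-run cost at least $\phi_i(p^*)-o(1)$.*

The proof is in Appendix D.

### C. Limits of Smaller Federations and Simpler Auctions

For the lower bound we allow the auction to use past reports. Call it *truthful over time* if a cloud can raise $\sum_{t<T}u_i(t)$ by at most $o(T)$ through misreporting, for any fixed sequences of its true values and of the other reports. Every stateless truthful auction has this property.

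**Theorem 5 (Two Clouds Do Not Suffice).** *For every integer $d\ge2$, there are $d$ instances with two active clouds, the same capacities and positive gains from trade, for which the following holds. Let $V\ge3d^2$. Take any auction that is truthful over time, and is individually rational and budget balanced in each slot. Then on one of the instances, Algorithm 1 obtains at most a fraction $50/d$ of the gains from trade:*
$$\Psi^*_{\{1\}}+\Psi^*_{\{2\}}-\Psi_{\{1,2\}}\le\frac{50}{d}\Big(\Psi^*_{\{1\}}+\Psi^*_{\{2\}}-\Psi^*_{\{1,2\}}\Big).$$

The proof is in Appendix E. These instances have equal penalties. Adding a third cloud with the same penalty and any positive workload therefore makes Theorem 3 apply.

Call a stateless auction *ordinal* if, on profiles with $b_i=s_i$ for all $i$, its quantities depend only on the ranking of the bids, with ties broken by index.

**Theorem 6 (Ranks Do Not Suffice).** *Let $F\ge2$, $C_0>0$, $\xi>0$ and $0<\varepsilon<C_0/(F-1)$. There is an instance with $F$ active clouds, each of capacity $C_0$ and penalty $\xi$, on which every ordinal, truthful, individually rational and ex-post budget-balanced auction has welfare gap at least $\xi(C_0-(F-1)\varepsilon)$ under Algorithm 1, for every $V$.*

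Appendix F shows that such an auction never lets either of the two highest bidders sell. The auction of [1], with ties resolved by a fixed ranking of the clouds, has this property by construction. The same gap therefore applies to it.

## VIII. Conclusion

Under backlog bidding, a truthful and budget-balanced auction can approach the offline optimum without a large or homogeneous federation. Three active clouds suffice, and a federation of two does not admit any multiplicative guarantee on the gains from trade. The cost is a backlog of order $V$. Our constants grow as the smallest workload shrinks, and we have not optimized them. Hard deadlines and the dependence of the optimal constants on the workloads remain open.

## Appendix A. Proof of Theorem 1

Budget balance holds lot by lot, because $\Delta\ge\delta$. For the other properties, fix the reports of all clouds except $i$, and let $H=\max_{j\ne i}b_j$.

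**Cloud $i$ as leader.** The reference prices $h_j$ do not depend on its report. Divide the lots into blocks as follows.

- If $s_j\le h_j$, there is a block of $(1-\kappa)C_j$ VMs at unit price $h_j$, and a block of $\kappa C_j$ VMs at unit price $h_j+\Delta$.
- If $h_j<s_j\le h_j+\delta$, there is one block of $C_j$ VMs at unit price $h_j+\Delta$.

We have $H=\max\{h_j,b_j\}$ and $b_j\le s_j$. Hence $h_j=H$ in the first case, and $h_j+\Delta\ge H$ in the second. Every block therefore has unit price at least $H$. By Table I, the leader receives exactly the blocks priced at most its reported buy price, and pays those prices.

**Cloud $i$ as non-leader.** The leader, $h_i$ and the status of lot $i$ do not depend on its report. It faces one offer: $(1-\kappa)C_i$ VMs at $h_i$, or $C_i$ VMs at $h_i+\delta\le H-\Delta+\delta$. Either unit price is at most $H$. It sells exactly when its reported sell price is at most the offered price.

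**Choice of role.** Let the true values be $b\le s$. Within the role that they induce, the truthful report is optimal and gives nonnegative utility. If that role is leader, then $s\ge b\ge H$, so selling gives utility at most zero. Otherwise $b\le H$, so buying gives utility at most zero. This proves truthfulness and individual rationality. ∎

The proof also shows that every report of cloud $i$ leads to
$$\pi_i\ge Hy_i.\tag{5}$$

## Appendix B. Proof of Theorem 2

Constants in $O(\cdot)$ depend only on the instance. For a set $U$ of classes, let $\xi_U=\min_{k\in U}\xi_k$. Call $U$ *broad* if its classes have at least three distinct owners. By assumption, $B$ is broad. Put
$$K=2C/\kappa+2J=V\Delta+2J .$$

### 1) Two facts about a single slot

**Lemma 1.** *Let $U$ be broad and $M-m_U>K$. Every class $k$ with $Q_k<m_U+2C$ has $\mu_k\le\kappa C_{o(k)}$. These classes receive at most $\kappa C$ VMs in total.*

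*Proof.* Suppose $\mu_k>0$, and let $i=o(k)$. Then $Vb_i=Q_k<M$, so $i$ is not the leader. A non-leader with $b_i\le c_i$ serves no jobs, so $s_i=b_i$.

Some cloud other than $w$ and $i$ owns a class in $U$, so $Vh_i\ge m_U$. If lot $i$ were uncontested, then $s_i<h_i+\delta$ and the whole lot would be sold, contradicting $\mu_k>0$.

The lot is therefore contested, and $Vh_i>M-V\Delta>m_U+2C>Vs_i$. So cloud $i$ sells $(1-\kappa)C_i$ VMs. The total bound follows because each cloud serves only one class. ∎

**Lemma 2.** *Let $x\ge0$.*

*(a) If $M<Vx$, then $\sum_k\mu_k\le\sum_jC_j\mathbf 1\{c_j<x\}$.*

*(b) If $m_B>Vx$, then $\sum_k\mu_k\ge(1-\kappa)\sum_jC_j\mathbf 1\{c_j\le x\}$.*

*Proof.* (a) If $n_j>0$, then either $c_j<b_j$, or $j$ sells and $c_j\le s_j\le b_w$. In both cases $c_j<x$.

(b) Let $c_j\le x$. If $b_j>c_j$, then $n_j=C_j$. Otherwise $j$ is not the leader and $s_j=c_j<m_B/V\le h_j$, so $n_j\ge(1-\kappa)C_j$. The leader owns a class, so every running VM is assigned to some class. ∎

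### 2) Constants and fluctuations

Divide time into consecutive *windows* of length
$$\ell=\big\lceil(2C+8NR)/\min_k\lambda_k\big\rceil .$$
A window is *full* if every class receives at least $C$ jobs in it. The arrivals of class $k$ in a window have mean $\ell\lambda_k\ge2C$ and variance at most $\ell R\lambda_k$. By Chebyshev's inequality, they fall below $C$ with probability at most $4R/(\ell\lambda_k)\le1/(2N)$. So a window is full with probability at least $1/2$.

If $\xi_B=\bar\xi$, set $\gamma=C/(4\ell)$. Otherwise, viability gives a price $\bar p<\xi_B$ with $S(\bar p)>\Lambda(\bar p)$, and we set
$$\gamma=\min\{C/(4\ell),\ (S(\bar p)-\Lambda(\bar p))/2\}.$$
Let $\kappa_0=\gamma/(2C)$, so that $2\kappa C\le\gamma\le J$. Define
$$p=\min\{x\ge0:S(x)-\Lambda(x)\ge-\gamma\},\qquad A=\{k:\xi_k\ge p\}.$$
The minimum exists because $S-\Lambda$ is nondecreasing, right-continuous and nonnegative at $\bar\xi$. We have $p\le\xi_B$, and $p\le\bar p$ when $\bar p$ is defined. Hence $A\supseteq B$ is broad and $p\le\xi_A$. If $p>0$, letting $x\uparrow p$ gives
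$$\sum_{k\in A}\lambda_k-\sum_jC_j\Pr(c_j<p)\ge\gamma .$$

Write
$$e_x(\tau)=\sum_{k:\xi_k>x}r_k(\tau)-\sum_jC_j\mathbf 1\{c_j(\tau)\le x\},$$
which has mean $\Lambda(x)-S(x)$.

Let $L$ be a multiple of $\ell$, to be chosen later. Consider a *block* $[t,t+L]$ with $t$ a multiple of $L$. Let $W\ge0$ be the least number such that the following hold for all integers $t\le u\le v\le t+L$, with sums over $u\le\tau<v$:
$$C\cdot\#\{\text{full windows in }[u,v)\}\ge2\gamma(v-u)-W,\tag{6}$$
$$\sum_\tau\Big[\sum_{k\in A}r_k(\tau)-\sum_jC_j\mathbf 1\{c_j(\tau)<p\}\Big]\ge\gamma(v-u)-W\quad(\text{if }p>0),\tag{7}$$
$$\sum_\tau e_p(\tau)\le\gamma(v-u)+W,\tag{8}$$
$$\sum_\tau e_{\bar p}(\tau)\le-2\gamma(v-u)+W\quad(\text{if }\xi_B<\bar\xi).\tag{9}$$

In expectation, (6) holds with $C$ in place of $W$, and (7)–(9) hold with $0$. The deviations are increments of centered random walks with at most $L$ bounded i.i.d. steps. Doob's $L^2$ inequality gives $\mathbb EW=O(\sqrt L)$. Also, $W$ is independent of $Q(t)$.

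### 3) Short queues catch up

For $U\in\{A,B\}$, put $Y_U=(Vp-m_U)^+$. All times below lie in the block.

**Lemma 3.** *Let $U\in\{A,B\}$, and suppose $M-m_U>K$ throughout $[u,v)$. Then*
$$m_U(v)\ge\min\{m_U(u)+\gamma(v-u),\ V\xi_U-3J\}-W.\tag{10}$$
*Consequently,*
$$m_U(v)\ge m_U(u)-W-4J,\qquad Y_U(v)\le(Y_U(u)-\gamma(v-u))^++W+3J.\tag{11}$$

*Proof.* First suppose $m_U<V\xi_U-2J$ throughout $[u,v)$. Consider $k\in U$ in one of these slots.

- If $Q_k<m_U+2C$, then $D_k=0$, and $\mu_k\le\kappa C$ by Lemma 1.
- If $Q_k\ge m_U+2C$ and $D_k=0$, then $Q_k-\mu_k\ge m_U+C$.
- If $D_k>0$, then $Q_k>m_U+2J$, so $Q_k-\mu_k-D_k\ge m_U+C$.

Put $\tilde Q_k(\tau)=Q_k(\tau)+\kappa C\tau$ and $\tilde m=\min_{k\in U}\tilde Q_k$. In all three cases,
$$\tilde Q_k(\tau+1)\ge\min\{\tilde Q_k(\tau),\ \tilde m(\tau)+C\}+r_k(\tau).$$
Thus $\tilde m$ is nondecreasing. By induction on $\tau\ge\tau_0$,
$$\tilde Q_k(\tau)\ge\tilde m(\tau_0)+\min\Big\{C,\sum_{\tau_0\le\tau'<\tau}r_k(\tau')\Big\}.$$
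Each full window therefore raises $\tilde m$ by at least $C$. By (6) and $\kappa C\le\gamma$, we get $m_U(v)\ge m_U(u)+\gamma(v-u)-W$.

Otherwise, let $\tau$ be the last slot in $[u,v)$ with $m_U(\tau)\ge V\xi_U-2J$. Then $m_U(\tau+1)\ge V\xi_U-3J$, and the preceding argument applies on $[\tau+1,v)$. This proves (10).

Finally, (11) follows from $m_U\le V\xi_U+R$ and $p\le\xi_U$. ∎

### 4) Long queues are drained

Let $X=\sum_k(Q_k-m_B)^+$, where the sum runs over all classes. Then $M-m_B\le X\le N(M-m_B)$, and $X$ changes by at most $2NJ$ per slot.

**Lemma 4.** *Let $x\ge0$. Suppose $M-m_B>K$ and $m_B\ge Vx+J$ throughout $[u,v]$. Then*
$$X(v)-X(u)\le\sum_{u\le\tau<v}e_x(\tau)+\gamma(v-u)-3\big(m_B(v)-m_B(u)\big)^++N(W+4J).$$

*Proof.* Let $z=\min_{u\le\tau\le v}m_B(\tau)$ and $G(\tau)=\sum_k(Q_k(\tau)-z)^+$. Classes with $\xi_k\le x$ never contribute to $G$, since their queues are at most $Vx+R\le z$.

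In one slot, the term of a class with $Q_k\ge m_B+2C$ changes by at most $r_k-\mu_k$. Every other term changes by at most $r_k$, and those classes receive at most $\kappa C$ VMs by Lemma 1. Lemma 2(b) now gives
$$G(\tau+1)-G(\tau)\le e_x(\tau)+2\kappa C\le e_x(\tau)+\gamma .$$

By (11), $G(u)\le X(u)+N(W+4J)$. Since $|B|\ge3$, we also have $X(v)\le G(v)-3(m_B(v)-z)$. Finally, $m_B(v)-z\ge(m_B(v)-m_B(u))^+$. ∎

### 5) A Lyapunov function

Define
$$\Phi=X+\alpha Y_B+\beta Y_A,\qquad\alpha=\frac{5NJ}{\gamma},\qquad\beta=\frac{N(2NJ+\alpha J+\gamma)}{\gamma}.$$
Let $Y_0=K+3JL+3J$ and $\Phi_0=(N+\alpha+\beta)Y_0$. If $\xi_B<\bar\xi$, assume for now that
$$V(\xi_B-\bar p)\ge4J+2JL.\tag{12}$$
We claim that $\Phi(t)>\Phi_0$ implies
$$\Phi(t+L)-\Phi(t)\le-\gamma L+O(W+K).\tag{13}$$

**Case 1:** $Y_A(t)>Y_0$.

Here $p>0$, and $Y_A$ stays positive during the block. For $U=A$, the first term attains the minimum in (10) on every subinterval. We show that
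$$m_A(t+L)-m_A(t)\ge\gamma L/N-3W-K-2J.\tag{14}$$
If $M-m_A>K$ throughout the block, this follows from (10).

Otherwise, let $u$ and $v$ be the first and last times in the block with $M-m_A\le K$. On $[u,v]$ we have $M\le m_A(t)+K+2JL<Vp$. No class in $A$ drops jobs there. By Lemma 2(a) and (7), the sum $\sum_{k\in A}Q_k$ rises by at least $\gamma(v-u)-W$. At time $v$ all queues in $A$ are within $K$ of $m_A$, so
$$m_A(v)-m_A(u)\ge\gamma(v-u)/N-W-K .$$
Apply (10) on $[t,u)$. If $v<t+L$, slot $v$ lowers $m_A$ by at most $J$, and (10) applies on $[v+1,t+L)$. Adding these bounds gives (14).

Meanwhile, $X+\alpha Y_B$ rises by at most $(2NJ+\alpha J)L$. The choice of $\beta$ gives (13).

**Case 2:** $Y_A(t)\le Y_0$.

Since $Y_B\le Y_A$, we have $X(t)>NY_0$, and hence $M(t)-m_B(t)>Y_0$. Thus $M-m_A\ge M-m_B>K$ throughout the block. By (11), $Y_A$ rises by at most $W+3J$. There are two subcases.

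*Case 2a:* $m_B(t)+\gamma L\le V\xi_B-3J$.

By (10), throughout the block,
$$m_B(v)\ge m_B(t)+\gamma(v-t)-W .$$
Let $a=\min\{L,Y_B(t)/\gamma\}$. By (11), $Y_B$ changes by at most $-\gamma a+W+3J$. Put
$$u=\min\big\{t+L,\ t+\lceil(Y_B(t)+W+J)/\gamma\rceil\big\},$$
so that $u-t\le a+O(W+1)$. On $[t,u]$, the quantity $X$ rises by at most $2NJ(u-t)$.

If $u<t+L$, then $m_B\ge Vp+J$ on $[u,t+L]$, and
$$m_B(t+L)-m_B(u)\ge\gamma L-W-J(u-t).$$
Lemma 4 with $x=p$, together with (8), gives
$$X(t+L)-X(t)\le-\gamma L+5NJ(u-t)+O(W+1).$$
This bound also holds when $u=t+L$, because $\gamma\le J$. Since $\alpha\gamma=5NJ$, the terms in $a$ cancel in $\Phi$, and (13) follows.

*Case 2b:* $m_B(t)+\gamma L>V\xi_B-3J$.

If $\xi_B=\bar\xi$, then $M(t)-m_B(t)<R+3J+\gamma L\le Y_0$, a contradiction. So $\bar p$ is defined. By (12), $m_B\ge V\bar p+J$ throughout the block, and hence $Y_B=0$ there. Lemma 4 with $x=\bar p$, together with (9), shows that $X$ changes by at most $-\gamma L+O(W+1)$. This proves (13).

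### 6) Completing the proof

Since $\mathbb EW=O(\sqrt L)$, we can choose a multiple $L=\Theta(K)=\Theta(1/\kappa)$ of $\ell$, independently of $V$, such that (13) gives
$$\mathbb E[\Phi(t+L)-\Phi(t)\mid Q(t)]\le-\gamma L/2\quad\text{whenever }\Phi(t)>\Phi_0 .$$
We have $\Phi_0=O(L)$, and $\Phi$ changes by $O(L)$ within a block. Therefore, in every state,
$$\mathbb E[\Phi(t+L)^2-\Phi(t)^2\mid Q(t)]\le-\gamma L\,\Phi(t)+O(L^2).$$
Summing over blocks gives $\langle M-m_B\rangle\le\langle\Phi\rangle=O(L)=O(1/\kappa)$.

If (12) fails, then $V=O(1/\kappa)$, and the theorem follows directly from $M\le V\bar\xi+R$. ∎

## Appendix C. Proof of Theorem 3

Put $x(t)=m_B(t)/V$ and $g(t)=(M(t)-m_B(t)+R)/V$. By Theorem 2, $\langle g\rangle=O(1/(\kappa V))$. Let $\kappa_i=0$ for an active cloud, and $\kappa_i=\kappa$ otherwise. We first show that
$$C_i(b_i-c_i)^++u_i\ge(1-\kappa_i)C_i(x-c_i)^+.\tag{15}$$

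If $b_i\ge x$, this follows from $u_i\ge0$. That case includes the leader and every active cloud. Otherwise $i$ is an inactive non-leader, and $h_i\ge x$ because $B$ is broad. Table I gives $u_i\ge(1-\kappa)C_i(x-s_i)^+$. For $b_i\le x$ we have $(b_i-c_i)^++(x-s_i)^+=(x-c_i)^+$, which proves (15).

The drop rule gives $\xi_kD_k\le Q_kD_k/V$. Combining this with (2) and (15),
$$\Psi_i(t)\le\sum_{k:o(k)=i}\frac{Q_k}{V}(\mu_k+D_k)-(1-\kappa_i)C_i(x-c_i)^+ .$$

Squaring (1) gives
$$Q_k(t+1)^2\le Q_k(t)^2+2J^2-2Q_k(t)\big(\mu_k(t)+D_k(t)-r_k(t)\big).$$
The queues in slot $t$ are independent of $(r(t),c(t))$. Telescoping therefore yields $\langle Q_k(\mu_k+D_k-\lambda_k)\rangle\le J^2$.

Moreover, $Q_k/V\le\min\{x,\xi_k\}+g$ and $x\le\bar\xi+R/V$. Using independence again for the term in $c_i$, we obtain
$$\big\langle\Psi_i-\phi_i(x)\big\rangle\le O\!\left(\frac1{\kappa V}\right)+\kappa_iC_i\bar\xi.\tag{16}$$
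Sum over $i\in I$. By (4), $\sum_{i\in I}\phi_i(x(t))\le\Psi_I^*$ in every slot, which proves the theorem. ∎

## Appendix D. Proof of Theorem 4

Keep the notation of Appendix C. Sum (3) over all clouds at the price $p^*$. By budget balance, the lower limit of the time-averaged expected total cost is at least $\phi(p^*)$. With (16), this gives
$$\langle\phi(p^*)-\phi(x)\rangle\le o(1).$$

The function $\phi$ is Lipschitz and has a unique maximizer on $[0,\bar\xi]$, and $0\le x\le\bar\xi+R/V$. Hence $\langle|x-p^*|\rangle\to0$. Each $\phi_i$ is Lipschitz, so (16) also gives $\langle\Psi_i\rangle\le\phi_i(p^*)+o(1)$.

Now hold the other clouds' reports at their realized values. Their highest buy price lies in $[x,x+g]$. By (5) and $|y_i|\le C$, every report of cloud $i$ has
$$\pi_i\ge p^*y_i-C\big(|x-p^*|+g\big).$$
Apply (3) at the price $p^*$ and average over time. The long-run cost is at least $\phi_i(p^*)-o(1)$. This applies in particular to Algorithm 1 itself, so $\langle\Psi_i\rangle\to\phi_i(p^*)$. ∎

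## Appendix E. Proof of Theorem 5

Put $\varepsilon=1/d^2$, $\rho=1/(2d)$ and $p_k=k\rho$ for $k=1,\dots,d$. In instance $k$, each cloud has capacity 2 and one class, with one arrival per slot and penalty 1. We take $R=1$. The costs are constant:
$$c_1=p_k+\varepsilon,\qquad c_2=p_k .$$
Separate operation costs $2p_k+\varepsilon$ per slot, and joint operation costs $2p_k$. The gains from trade are therefore $\varepsilon$.

**The bids stay near $p_k$.** Individual rationality and budget balance imply that cloud $i$ can buy from cloud $j$ only if $b_i\ge s_j$. Let $z=V(p_k+\varepsilon)$, so that $6\le z\le V-3$. We claim that $Q_1+Q_2\le2z+2$ and $\max_iQ_i\le z+3$ at all times. The induction step has three cases.

- If neither queue exceeds $z$, both are next at most $z+1$.
- If exactly one exceeds $z$, its owner sells nothing and runs both VMs. That queue falls by at least 1, and the other rises by at most 1.
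- If both exceed $z$, both are below $z+2$. All four VMs run, so the sum falls by 2, and neither queue rises by more than 1.

In particular, no job is dropped.

A queue below $Vp_k$ receives no service and rises by 1. Any queue falls by at most 3 in a slot. Hence $Q_i\ge Vp_k-3$ from slot $V$ onward. Since $3/V\le\varepsilon$, all four reported prices are then within $2\varepsilon$ of $p_k$. In earlier slots they lie in $[0,1]$.

Consider either cloud's sequence of true values in instance $k$. Over $T$ slots, it values any sequence of trades at $p_k\sum_ty(t)$, up to an error of $4\varepsilon T+O(V)$. Let $e=4\varepsilon T+o(T)$ bound the sum of this error and the allowance in truthfulness over time.

**Information rents.** Give the auction cloud 1's report sequence from instance $k$ and cloud 2's from instance $l$. Over $T$ slots, let $Y(k,l)$ be cloud 1's net purchase, $P_1(k,l)$ its payment, and $P_2(k,l)$ cloud 2's receipts. Define
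$$U_1(k,l)=p_kY(k,l)-P_1(k,l),\qquad U_2(k,l)=P_2(k,l)-p_lY(k,l).$$

Individual rationality gives $U_1,U_2\ge-e$. Budget balance gives $U_1(k,l)+U_2(k,l)\le(k-l)\rho Y(k,l)$. Truthfulness against the neighboring sequence gives
$$U_1(k,l)\ge U_1(k-1,l)+\rho Y(k-1,l)-2e,$$
$$U_2(k,l)\ge U_2(k,l+1)+\rho Y(k,l+1)-2e.$$
Iterating these inequalities, for $k>l$,
$$(k-l)\rho Y(k,l)\ge\rho\sum_{j=l}^{k-1}\big[Y(j,l)+Y(k,j+1)\big]-6(k-l)e .$$

With $Z=Y-6e/\rho$, this becomes
$$(k-l)Z(k,l)\ge\sum_{j=l}^{k-1}\big[Z(j,l)+Z(k,j+1)\big].$$
Induction on $k-l$ gives $Z(k,l)\ge\sum_{j=l}^kZ(j,j)$. Since $Z(d,1)\le2T$,
$$\frac1d\sum_{k=1}^dY(k,k)\le\frac{2T}{d}+\frac{6e}{\rho}=\frac{50T}{d}+o(T).$$
Some instance $k$ therefore has $\liminf_TY(k,k)/T\le50/d$.

**Welfare.** In that instance the queues are at most $V$ and nothing is dropped. So cloud 1 runs at least $T-Y(k,k)-V$ VMs over $T$ slots, and cloud 2 runs at least $T+Y(k,k)-V$. The total cost is at least
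$$(2p_k+\varepsilon)T-\varepsilon Y(k,k)-O(V).$$
The long-run gain over separate operation is thus at most $50\varepsilon/d$. ∎

## Appendix F. Proof of Theorem 6

Consider only profiles with $b_i=s_i$ for all $i$. Truthfulness implies that two such reports of a cloud that yield the same quantity also yield the same payment.

Fix a ranking and a small $\eta>0$. Realize the ranking with top bid 1 and all other bids in $[0,\eta]$. By individual rationality, each cloud below the top pays at most $\eta C$. The top cloud could bid $2\eta$ without changing the ranking, so it pays at most $2\eta C$.

Suppose one of the two highest bidders, $i$, has $y_i<0$. It could bid $1/2$ without changing the ranking. Individual rationality at that profile gives $\pi_i\le y_i/2$. The total payment is then at most $y_i/2+2F\eta C$, which is negative for small $\eta$. This contradicts budget balance, so neither of the two highest bidders sells.

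Now let all operating costs be zero, and give each cloud one class with constant arrivals. Cloud 1 receives $FC_0-(F-1)\varepsilon$ jobs per slot, and every other cloud receives $\varepsilon$. The offline optimum serves every job at zero cost.

Under Algorithm 1, $b_i=s_i$ always. In each slot, at least one cloud other than cloud 1 is among the two highest bidders and sells nothing. Cloud 1 therefore obtains at most $(F-1)C_0$ VMs. Its queue is bounded, so it drops at least $C_0-(F-1)\varepsilon$ jobs per slot on average, at a cost of $\xi$ each. ∎
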